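\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\vr}{\varrho}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pure}{\mathrm{pure}}
\allowdisplaybreaks

\title{The Price of Model Uncertainty in the Optimal Dividend Problem}
\author{Claude}
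\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An insurer pays dividends until ruin. It knows only that the law of its surplus lies within discounted Kullback--Leibler divergence $\eta$ of a given Brownian motion with positive drift. The price of this uncertainty is the smallest worst-case ratio, achievable by one strategy, between the optimal expected dividends under the true law and the expected dividends actually paid. We find its exact asymptotics for small and large $\eta$, the other parameters being fixed. As $\eta\to0$, the price is $1+(C+o(1))\eta^{2/3}$ with an explicit constant $C$, and it is asymptotically optimal to draw the dividend threshold from a uniform distribution. Without randomization, $C$ is multiplied by $(3/2)^{1/3}$. As $\eta\to\infty$, the price is $\log\eta+O(\log\log\eta)$. Without randomization, it is asymptotic to an explicit multiple of $\sqrt\eta$. We also treat the Cram\'er--Lundberg model with premium rate $c$, discount rate $\vr$, initial surplus $x$, and an unknown claim rate and claim distribution, not subject to the net profit condition. There the price is of exact order $1+\log(1+c/(\vr x))$.
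\end{abstract}

\maketitle

\section{Introduction}\label{sec_1}

De Finetti \cite{DeF} proposed to value an insurer by the expected discounted dividends that it can pay before ruin. When the surplus is a Brownian motion with known positive drift, it is optimal to pay out everything above a fixed threshold; see Asmussen and Taksar \cite{AT}. The threshold depends on the model, and the model is seldom known. Leobacher, Sz\"olgyenyi, and Thonhauser \cite{LST} and De Angelis \cite{DeA} respond by placing a prior on the drift.

Chakraborty, Cohen, and Young \cite{CCY} follow instead the robust approach of Hansen and Sargent \cite{HS}. An adverse player may replace the reference measure $\PP$ by another measure $\Q$, at a cost proportional to the discounted Kullback--Leibler divergence $L^\vr(\Q\|\PP)$. They prove that a threshold strategy maximizes the worst-case payoff, and that the threshold is zero when ambiguity is large. Related max-min problems are solved by Feng, Zhu, and Siu \cite{FZS}, Cohen, Hening, and Sun \cite{CHS}, Chen, Park, and Wong \cite{CPW}, Boonen, Dela Vega, and Garces \cite{BDG}, and Azze, D'Auria, and Ferrari \cite{ADF}.

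A worst-case payoff does not say how much the insurer loses by not knowing the model, since it can be low simply because the worst model is bad for every strategy. In this paper, we measure that loss. We keep the reference model and the divergence of \cite{CCY}, with no running reward. Thus, before dividends, the surplus is
\[
Y_t=x+mt+\sigma W_t,\qquad t\ge0,
\]
in which $x,m,\sigma>0$ and $W$ is a $\PP$-Brownian motion. Write $J(D,\Q)$ for the expected discounted dividends of a strategy $D$ under $\Q$. We study
\[
\Pi(\eta)=\inf_D\ \sup_{L^\vr(\Q\|\PP)\le\eta}\ \frac{\sup_{D'}J(D',\Q)}{J(D,\Q)},
\]
in which the insurer may randomize privately, and the same quantity $\Pi^\pure(\eta)$ for an insurer who may not. The numerator is the value of a singular control problem with an arbitrary path-dependent drift. The worst model depends on two controlled surpluses, one of which is randomized, so the one-dimensional variational inequality of \cite{CCY} is not available.

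For small ambiguity, we prove that $\Pi(\eta)-1$ is asymptotic to an explicit multiple of $\eta^{2/3}$. This order lies between the order $\sqrt\eta$ at which payoffs move (see Lam \cite{Lam}) and the order $\eta$ that one expects at a smooth optimum. The reason is ruin. Moving the threshold by $u$ costs order $u^2$ under $\PP$, but it changes the fate of the firm with probability of order $|u|$. By distorting the model on that event, the adverse player gains order $\sqrt{\eta|u|}$. The two effects balance when $|u|$ is of order $\eta^{1/3}$. The main work is to show that every nearly optimal strategy, however it depends on the path, is described to this accuracy by one random shift of the threshold.

For large ambiguity, no strategy without randomization is asymptotically better than the immediate payout of \cite{CCY}, and its price is of order $\sqrt\eta$. Randomization lowers the price to $\log\eta$. The models that force this logarithm have path-dependent drifts. One might hope that it disappears when the surplus has stationary independent increments, so that the insurer can learn. We show that a logarithmic price persists in the Cram\'er--Lundberg model.

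The criterion goes back to Savage's minimax regret \cite{Sav}. Al Taha, Yan, and Bitar \cite{AYB} study regret over Wasserstein balls in linear-quadratic control. The closest precedent that we know for our first result is the static pricing problem of Bergemann and Schlag \cite{BS}, in which small ambiguity leads a regret-minimizing seller to randomize near the classical price. The balance that produces $\eta^{1/3}$ is the one in the cube root asymptotics of Kim and Pollard \cite{KP}. For large ambiguity, we borrow the log-uniform reservation level and the nested rising scenarios from the one-way trading problem of El-Yaniv, Fiat, Karp, and Turpin \cite{EFKT}. We know of no earlier determination of $\Pi$ or $\Pi^\pure$, even up to order.

To summarize, we
\begin{itemize}\itemsep0em
\item find the exact asymptotics of $\Pi-1$ and $\Pi^\pure-1$ as $\eta\to0$, with strategies that attain them (Theorem \ref{thm_small});
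\item do the same for $\Pi$ and $\Pi^\pure$ as $\eta\to\infty$ (Theorem \ref{thm_large});
\item determine, up to a universal factor, the price of knowing nothing about the claims in the Cram\'er--Lundberg model (Theorem \ref{thm_CL}).
\end{itemize}

Section \ref{sec_2} sets up the problem. Sections \ref{sec_3} and \ref{sec_4} treat small and large ambiguity, respectively, and Section \ref{sec_5} treats compound Poisson claims.

\section{The stochastic model}\label{sec_2}

\subsection{Strategies, models, and the price of uncertainty}

Let $W$ be the coordinate process on the space of continuous paths that start at $0$, and let $\PP$ be Wiener measure. Let $\{\calF_t\}_{t\ge0}$ be the right-continuous filtration generated by $W$ and by the $\PP$-null events that are determined in finite time. Fix $x,m,\sigma,\vr>0$, and set $Y_t=x+mt+\sigma W_t$.

\begin{definition}[admissible strategies]
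A {\rm pure strategy} is an adapted, non-decreasing, right-continuous process $D$, with $D_{0^-}=0$, such that $X=Y-D$ is non-negative on $[0,\tau]$ and $D$ is constant on $[\tau,\infty)$. Here $\tau=\inf\{t\ge0:X_t\le0\}$ is the time of ruin.

A {\rm randomized strategy} is a jointly measurable family of pure strategies, indexed by the outcome of a lottery that is drawn at time $0$ independently of $W$.
\end{definition}

\begin{definition}[admissible models]
Let $\Q$ be a probability measure that is equivalent to $\PP$ on every $\calF_t$. Its {\rm Girsanov kernel} is the process $\xi$ for which $W-\int_0^\cdot\xi_t\,dt$ is a $\Q$-Brownian motion. As in \cite{CCY}, set
\begin{equation}\label{eq:L}
L^\vr(\Q\|\PP)=\int_0^\infty\vr e^{-\vr t}\,\E^\Q\Big[\log\frac{d\Q}{d\PP}\Big|_{\calF_t}\Big]dt=\frac12\,\E^\Q\int_0^\infty e^{-\vr t}\xi_t^2\,dt.
\end{equation}
Let $\calQ_\eta$ be the set of all such $\Q$ with $L^\vr(\Q\|\PP)\le\eta$.
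\end{definition}

Unlike \cite{CCY}, we do not impose Novikov's condition on $\xi$. The first expression in \eqref{eq:L} also makes sense for locally absolutely continuous $\Q$, and it is convex in $\Q$.

\medskip\noindent{\bf The payoff and the price.} Set
\[
J(D,\Q)=\E^\Q\int_{[0,\tau]}e^{-\vr t}dD_t,\qquad \calV(\Q)=\sup_DJ(D,\Q).
\]
For a randomized strategy, $J$ is also averaged over the lottery; this does not change $\calV$. The \emph{price of uncertainty} and the \emph{minimax regret} are
\[
\Pi(\eta)=\inf_D\sup_{\Q\in\calQ_\eta}\frac{\calV(\Q)}{J(D,\Q)},\qquad
\calR(\eta)=\inf_D\sup_{\Q\in\calQ_\eta}\big[\calV(\Q)-J(D,\Q)\big],
\]
with infima over randomized strategies. We write $\Pi^\pure$ and $\calR^\pure$ for the infima over pure strategies.

\begin{remark}
The model $\Q$ is chosen with knowledge of the strategy, but not of the outcome of the lottery. Strategies may use the whole past of $Y$, so the insurer is free to learn.
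\end{remark}

\subsection{Conventions and basic estimates}

Dividing all amounts of money by $\sigma$, we take $\sigma=1$ in the propositions, lemmas, and proofs. The theorems are stated for general $\sigma$. The letter $C$ denotes a positive constant that may change from line to line. In Sections \ref{sec_3} and \ref{sec_4}, it depends only on $(x,m,\vr)$. Any term that carries a factor $e^{-\vr S}$ is zero on $\{S=\infty\}$. For progressively measurable processes, write
\[
\langle\zeta,\zeta'\rangle_\Q=\E^\Q\int_0^\infty e^{-\vr t}\zeta_t\zeta'_t\,dt,\qquad \|\zeta\|_\Q^2=\langle\zeta,\zeta\rangle_\Q.
\]
Then $\|\xi\|_\Q\le\sqrt{2\eta}$ for $\Q\in\calQ_\eta$. For a function $g$, let $g(X)\circ dD$ be the measure that equals $g(X_t)\,dD_t$ off the jump times of $D$, and that has mass $\int_{X_t}^{X_t+\Delta D_t}g(y)\,dy$ at a jump time $t$.

\begin{lemma}\label{lem_basic}
Let $\Q\in\calQ_\eta$, let $S$ be a stopping time, and let $\zeta$ be bounded and progressively measurable.
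\begin{enumerate}
\item[(a)] $\E^\Q\int_0^Se^{-\vr t}\zeta_t\,dW_t=\langle\zeta\one_{[0,S)},\xi\rangle_\Q$, and this is at most $\sqrt{2\eta}\,\|\zeta\one_{[0,S)}\|_\Q$ in absolute value.
\item[(b)] $e^{-\vr t}\,\E^\Q|Y_t|\to0$ as $t\to\infty$.
\item[(c)] Suppose $|\zeta|\le1$, and let $F$ be $\calF_S$-measurable with $|F|\le1$. The expectations of $e^{-\vr S}F$ under $\Q$ and $\PP$ differ by at most $\sqrt{2\eta}$. The same holds for $\int_0^\infty\vr e^{-\vr t}\zeta_t\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Girsanov's theorem and the Cauchy--Schwarz inequality. Part (b) follows from $\E^\Q\int_0^t|\xi_r|\,dr\le(2\eta e^{\vr t}/\vr)^{1/2}$. For (c), let $\mathbf e$ be an independent exponential time with rate $\vr$. Then $L^\vr(\Q\|\PP)$ is the relative entropy between the two laws of $(\mathbf e,W_{\cdot\wedge\mathbf e})$. Apply Pinsker's inequality to $F\one_{\{S<\mathbf e\}}$ and to $\zeta_{\mathbf e}$.
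\end{proof}

\section{Small ambiguity}\label{sec_3}

\subsection{Threshold strategies}

We recall the solution under $\PP$ from \cite{AT}. Let $r_1>0>r_2$ be the roots of $\frac12\sigma^2r^2+mr-\vr=0$, and let $v$ be a positive multiple of $e^{r_1y}-e^{r_2y}$. Then $v'''>0$, and $v''$ has a unique zero $\beta$, which is positive. Normalize $v$ by $v'(\beta)=1$, and set
\[
V(y)=v(y)\quad\text{for }y\le\beta,\qquad V(y)=v(\beta)+y-\beta\quad\text{for }y>\beta.
\]
Then $\calV(\PP)=V(x)$. It will be useful that $V$ is also defined for $y<0$.

For $|u|<\beta$ and all $t\ge0$, set
\[
X^u_t=Y_t-\sup_{r\le t}(Y_r-\beta-u)^+,\qquad \tau^u=\inf\{t\ge0:X^u_t\le0\}.
\]
The \emph{threshold strategy} $D^u$ at level $\beta+u$ is $Y-X^u$, stopped at $\tau^u$. The strategy $D^0$ is optimal under $\PP$. We write $X^*$ for $X^0$, and note that $|X^u-X^*|\le|u|$.

For $\sigma=1$, put $\calA g=\frac12g''+mg'-\vr g$. Then $\calA v=\calA v'=0$, $\calA V(y)=-\vr(y-\beta)^+$, and
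\begin{equation}\label{eq:values}
v(\beta)=m/\vr,\qquad v'''(\beta)=2\vr,\qquad v''(0)=-2mv'(0),\qquad v'(0)=e^{m\beta}.
\end{equation}
The last identity holds because $e^{2my}\big((v')^2-vv''\big)$ is constant. Since $v'''>0$,
\begin{equation}\label{eq:nondeg}
-V''(y)\asymp\beta-y\quad\text{and}\quad V'(y)-1\asymp(\beta-y)^2\qquad\text{on }[-1,\beta],
\end{equation}
in which $\asymp$ means that each side is at most a constant times the other.

\subsection{The minimax regret and the optimal randomization}

Define
\begin{equation}\label{eq:constants}
p=\frac{V(x\wedge\beta)}{V(\beta)},\qquad a=\frac{pm}{\sigma^2},\qquad
\Gamma=2p\int_0^\beta e^{-2m(\beta-y)/\sigma^2}V'(y)^3\,dy,\qquad
w=\Big(\frac{3\Gamma\eta}{16a^2}\Big)^{1/3}.
\end{equation}

\begin{theorem}\label{thm_small}
Fix $x,m,\sigma,\vr>0$. As $\eta\to0^+$, the following hold.
\begin{enumerate}
\item[$(1)$] The minimax regret satisfies
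\[
\calR(\eta)\sim2aw^2=\Big(\frac{9\Gamma^2}{32a}\Big)^{1/3}\eta^{2/3}.
\]
It is attained asymptotically by the threshold $\beta+U$, with $U$ uniform on $[-w,w]$.
\item[$(2)$] $\calR^\pure(\eta)\sim(3/2)^{1/3}\,\calR(\eta)$, and this is attained asymptotically by the threshold $\beta$.
\item[$(3)$] $\Pi(\eta)-1\sim\calR(\eta)/V(x)$ and $\Pi^\pure(\eta)-1\sim\calR^\pure(\eta)/V(x)$, with the same strategies.
\end{enumerate}
\end{theorem}

In particular, at leading order, no pure strategy has smaller regret than the threshold that ignores ambiguity. This includes the robust thresholds of \cite{CCY}.

We deduce the theorem from three propositions, which are proved in Section \ref{sec_proofs}. For a pure strategy $D$, define its \emph{exposure} $Z^D$ and its \emph{cost} $K_\Q(D)\ge0$ by
\begin{gather*}
Z^D_t=V'(X_t)\one_{\{t<\tau\}},\qquad K_\Q(D)=\E^\Q\int_{[0,\tau]}e^{-\vr t}dK_t,\\
dK_t=(V'-1)(X)\circ dD_t+\vr(X_t-\beta)^+dt.
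\end{gather*}
Note that $0\le Z^D\le V'(0)$. We abbreviate $Z^{D^u}$ to $Z^u$.

\begin{proposition}\label{prop_1}
For every $\eta\ge0$, every $\Q\in\calQ_\eta$, and every pure strategy $D$,
\begin{equation}\label{eq:decomp}
J(D,\Q)=V(x)-K_\Q(D)+\langle Z^D,\xi\rangle_\Q.
\end{equation}
As $s\to0^+$, we have $K_\Q(D^u)=au^2+O(s^3)$, uniformly over $|u|\le s$ and $\Q\in\calQ_{s^3}$.
\end{proposition}

The next proposition is the key one. It assigns a random shift $\ep^D$ of the threshold to each strategy. The cost is at least quadratic in the shift, whereas squared distances between exposures are linear in it.

\begin{proposition}\label{prop_2}
For each small $s>0$, there are a stopping time $T$, an event $H\in\calF_T$, and, for each pure strategy $D$, a bounded $\calF_T$-measurable random variable $\ep^D$, none of which depends on $\Q$, with the following properties. Write
\[
\hE^\Q[F]=\E^\Q[e^{-\vr T}F;H]\big/\E^\Q[e^{-\vr T};H].
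\]
As $s\to0^+$, uniformly over $\Q\in\calQ_{s^3}$, $|u|\le s$, and $D$ with $K_\Q(D)\le s^2$,
\begin{align}
\E^\Q[e^{-\vr T};H]&=p/v'(0)+o(1),\label{eq:mass}\\
K_\Q(D)&\ge a\,\hE^\Q\big[(\ep^D)^2\big]-o(s^2),\label{eq:cost}\\
\|Z^D-Z^u\|_\Q^2&=\Gamma\,\hE^\Q|\ep^D-u|+o(s).\label{eq:dist}
\end{align}
If, in addition, $D=D^{u'}$ with $|u'|\le s$, then \eqref{eq:dist} holds with $u'$ in place of $\ep^D$.
\end{proposition}

\begin{proposition}\label{prop_3}
Let $\zeta=\zeta^\eta$ be progressively measurable, with $|\zeta|\le V'(0)$ and $\|\zeta\|_\PP^2\asymp\eta^{1/3}$ as $\eta\to0^+$. There is a number $\kappa'=(1+o(1))\sqrt{2\eta}/\|\zeta\|_\PP$ such that the measure $\Q$ with kernel $\kappa'\zeta$ belongs to $\calQ_\eta$ and satisfies $\|\zeta\|_\Q=(1+o(1))\|\zeta\|_\PP$. The errors depend on $\zeta$ only through the constants in $\asymp$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_small}]
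\emph{Step 1: Strategies with large cost.}
Let $\Q\in\calQ_\eta$ and $|u|\le w$. Let $D$ be pure, and put $k=K_\Q(D)$ and $s'=\sqrt k+w+\eta^{1/3}$. Then $\|Z^D-Z^u\|_\Q^2\le Cs'$. For small $s'$ this follows from \eqref{eq:cost}--\eqref{eq:dist}, and otherwise it holds because exposures are bounded. By Proposition \ref{prop_1} and Young's inequality, there is a constant $C_0$ such that, for small $\eta$,
\begin{equation}\label{eq:apriori}
J(D,\Q)-J(D^u,\Q)\le C\eta^{2/3}-k+C\sqrt\eta\,\big(k^{1/4}+\eta^{1/6}\big)\le C_0\eta^{2/3}-k/2.
\end{equation}
From now on, take $s=M\eta^{1/3}$, in which the constant $M\ge1$ is so large that $s\ge w$ and
\begin{equation}\label{eq:M}
s^2/2-2C_0\eta^{2/3}\ge4aw^2.
\end{equation}
For small $\eta$, Proposition \ref{prop_2} then applies to each $D^u$ with $|u|\le w$.

\smallskip\emph{Step 2: Upper bounds.}
Let $U$ and $U'$ be independent and uniform on $[-w,w]$, and let $\mathsf E$ denote the average over them. Put
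\[
\bar Z=\mathsf EZ^U,\qquad \chi(y)=\mathsf E|y-U|,\qquad \kappa=4aw/\Gamma.
\]
Then $\eta/\kappa=\frac43aw^2$ and $\mathsf E|U-U'|=\frac23w$. Also, $\chi(y)\le(y^2+w^2)/(2w)$, with equality for $|y|\le w$, and $\chi(y)=|y|$ for $|y|\ge w$. If $\Q\in\calQ_\eta$ and $K_\Q(D)\le s^2$, then Proposition \ref{prop_2} gives
\begin{equation}\label{eq:crps}
\|Z^D-\bar Z\|_\Q^2=\mathsf E\|Z^D-Z^U\|_\Q^2-\tfrac12\mathsf E\|Z^U-Z^{U'}\|_\Q^2
=\Gamma\Big(\hE^\Q\chi(\ep^D)-\frac w3\Big)+o(s).
\end{equation}
(The function $\chi-w/3$ is the continuous ranked probability score of the law of $U$; see \cite{GR}.) Now use $\langle\zeta,\xi\rangle_\Q\le\eta/\kappa+\frac\kappa2\|\zeta\|_\Q^2$ with $\zeta=Z^D-\bar Z$. By \eqref{eq:decomp}, \eqref{eq:cost}, and \eqref{eq:crps},
\begin{align*}
J(D,\Q)-\mathsf EJ(D^U,\Q)&\le\frac{aw^2}3-a\hE^\Q[(\ep^D)^2]+\frac{4aw^2}3+2aw\Big(\hE^\Q\chi(\ep^D)-\frac w3\Big)+o(s^2)\\
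&\le2aw^2+o(s^2).
\end{align*}
If $K_\Q(D)>s^2$, the left side is negative by \eqref{eq:apriori}--\eqref{eq:M}. Hence $D^U$ has regret at most $2aw^2+o(s^2)$.

In the same way, if $K_\Q(D)\le s^2$ and $y=\hE^\Q|\ep^D|$, then the Cauchy--Schwarz inequality gives
\[
J(D,\Q)-J(D^0,\Q)\le\sqrt{2\eta\Gamma y}-ay^2+o(s^2).
\]
The function $\sqrt{2\eta\Gamma y}-ay^2$ is maximal at $w_0=(\Gamma\eta/(8a^2))^{1/3}<w$, and its maximum is
\[
3aw_0^2=(3/2)^{1/3}\,2aw^2.
\]
Hence $D^0$ has regret at most $3aw_0^2+o(s^2)$.

\smallskip\emph{Step 3: Lower bound for randomized strategies.}
Let $\zeta^\pm=Z^{\pm w}-\bar Z$. By \eqref{eq:crps} and the last assertion of Proposition \ref{prop_2},
\[
\|\zeta^\pm\|_\Q^2=\tfrac23\Gamma w+o(s),\qquad \Q\in\calQ_\eta.
\]
Since $\kappa^2\cdot\frac23\Gamma w=2\eta$, Proposition \ref{prop_3} provides $\Q^\pm\in\calQ_\eta$ with kernels $(1+o(1))\kappa\zeta^\pm$. For a pure strategy $D$, put $r^\pm=J(D^{\pm w},\Q^\pm)-J(D,\Q^\pm)$. We claim that, uniformly in $D$,
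\begin{equation}\label{eq:twopoint}
r^++r^-\ge4aw^2-o(s^2).
\end{equation}

If one of the costs $K_{\Q^\pm}(D)$ exceeds $s^2$, this follows from \eqref{eq:apriori}--\eqref{eq:M}. Otherwise, write $\ep=\ep^D$. By polarization, \eqref{eq:dist}, and \eqref{eq:crps},
\begin{align*}
2\langle Z^{\pm w}-Z^D,\zeta^\pm\rangle_{\Q^\pm}
&=\|Z^{\pm w}-Z^D\|_{\Q^\pm}^2+\|\zeta^\pm\|_{\Q^\pm}^2-\|Z^D-\bar Z\|_{\Q^\pm}^2\\
&=\Gamma\,\hE^{\Q^\pm}\big[|\ep\mp w|+w-\chi(\ep)\big]+o(s).
\end{align*}
Let $\tilde\ep=(-w)\vee(\ep\wedge w)$. Then \eqref{eq:decomp} and \eqref{eq:cost} yield
\begin{align*}
r^\pm&\ge\hE^{\Q^\pm}\Big[a\ep^2-aw^2+2aw\big(|\ep\mp w|+w-\chi(\ep)\big)\Big]-o(s^2)\\
&\ge2aw^2\mp2aw\,\hE^{\Q^\pm}[\tilde\ep]-o(s^2),
\end{align*}
because the expression in square brackets equals $2aw^2\mp2aw\tilde\ep+a(\ep^2-w^2)^+$. The random variable $\tilde\ep$ is the same for both signs, and it is bounded by $w$. By \eqref{eq:mass} and Lemma \ref{lem_basic}(c), $\hE^{\Q^+}[\tilde\ep]-\hE^{\Q^-}[\tilde\ep]=O(w\sqrt\eta)$. This proves \eqref{eq:twopoint}.

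Average \eqref{eq:twopoint} over the lottery. Every randomized strategy thus has regret at least $2aw^2-o(s^2)$ under $\Q^+$ or under $\Q^-$, and (1) follows.

\smallskip\emph{Step 4: Lower bound for pure strategies.}
Let $D$ be pure. Its regret under $\PP$ is $K_\PP(D)$, and $s^2\ge3aw_0^2$, so we may assume that $K_\PP(D)\le s^2$. Since $|y-w_0|+|y+w_0|\ge2w_0$, equation \eqref{eq:dist} gives a $u\in\{-w_0,w_0\}$ for which $\zeta=Z^u-Z^D$ satisfies
\[
\Gamma w_0-o(s)\le\|\zeta\|_\PP^2\le Cs.
\]
Take $\Q$ from Proposition \ref{prop_3}. Because $K_\Q(D)\ge0$,
\[
J(D^u,\Q)-J(D,\Q)\ge-aw_0^2+\sqrt{2\eta}\,\|\zeta\|_\PP-o(s^2)\ge3aw_0^2-o(s^2).
\]
This proves (2).

Finally, Proposition \ref{prop_1} gives $\calV(\Q)=V(x)+O(\sqrt\eta)$ uniformly on $\calQ_\eta$. A regret $r$ under $\Q$ corresponds to the ratio $1+r/(\calV(\Q)-r)$, and (3) follows.
\end{proof}

\subsection{Proofs of Propositions \ref{prop_1}--\ref{prop_3}}\label{sec_proofs}

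\begin{proof}[Proof of Proposition \ref{prop_1}]
On $[0,\tau]$, It\^o's formula gives
\begin{equation}\label{eq:ito}
d\big(e^{-\vr t}V(X_t)\big)=e^{-\vr t}\big(V'(X_t)\,dW_t-dD_t-dK_t\big),
\end{equation}
starting from $V(x)$ at time $0^-$. Take $\Q$-expectations at time $t\wedge\tau$, and let $t\to\infty$. Since $0\le V(X_{t\wedge\tau})\le C|Y_t|$, Lemma \ref{lem_basic}(a)--(b) and monotone convergence give \eqref{eq:decomp}.

Now let $D=D^u$, so that $X_0=x\wedge(\beta+u)$. By \eqref{eq:nondeg}, the payment at time $0$ contributes $O(s^3)$ to the cost. Let $J'$ and $K'$ be the parts of the payoff and of the cost that accrue after time $0$. It\^o's formula for $v$ and for $V$ gives
\[
v'(\beta+u)J'=v(X_0)+\langle v'(X)\one_{[0,\tau)},\xi\rangle_\Q,\qquad J'+K'=V(X_0)+\langle Z^u,\xi\rangle_\Q.
\]
The first identity shows that $J'=V(x\wedge\beta)+O(s)$. On $[0,\beta+s]$, we have $V-v=O(s^3)$ and $V'-v'=O(s^2)$. Subtracting the identities and using \eqref{eq:values}, we get
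\[
K'=\big(v'(\beta+u)-1\big)J'+O(s^3)=\vr V(x\wedge\beta)u^2+O(s^3)=au^2+O(s^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_2}]
We write $\E$ for $\E^\Q$. By Lemma \ref{lem_basic}(a), a discounted $dW$-integral whose integrand is bounded by $C$ has expectation $O(s^{3/2})$. Put
\[
G=X-X^*,\qquad \bar\beta=(x\vee\beta)+1,\qquad \theta=\inf\{t<\tau:X_t\ge\bar\beta\}.
\]
The process $X$ has no upward jumps, so $X\le\bar\beta$ on $[0,\tau\wedge\theta]$. The non-decreasing function $g(y)=\big((y-\bar\beta+1)^+\big)^3$ satisfies $g(x)=0$, $g(\bar\beta)=1$, and $\calA g(y)\le C(y-\beta)^+$ on $[0,\bar\beta]$. It\^o's formula for $g$ therefore gives
\begin{equation}\label{eq:theta}
\E e^{-\vr\theta}\le CK_\Q(D)+O(s^{3/2})=O(s^{3/2}).
\end{equation}

\smallskip\emph{Step 1: The cost controls the gap $G$.}
We use $V'(X^*)$ as a shadow price of capital, as in the stochastic maximum principle \cite{CH}. For $y\in[-1,\beta]$ and $z\in[0,\bar\beta]$, let
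\[
B(y,z)=V(y)+(z-y)V'(y)-V(z)=\int_{y\wedge z}^{y\vee z}|z-r|\,|V''(r)|\,dr.
\]
Then
\begin{equation}\label{eq:B}
(z-y)^2\big(V'(y)-1\big)\le CB(y,z),\qquad\text{and}\qquad (z-y)^2\le CB(y,z)\ \text{ if }y\wedge z\le\beta/2.
\end{equation}
For the first inequality, keep only those $r$ within distance $\frac12\min\{|z-y|,\beta-y\}$ of $y$, and use \eqref{eq:nondeg}. The second follows from the first if $y\le3\beta/4$. If $y>3\beta/4$ and $z\le\beta/2$, then $B(y,z)$ is bounded below by a positive constant.

Write $B_t=B(X^*_t,X_t)$. Let $S\le\tau\wedge\theta$ be a stopping time such that $X^*\ge-1$ on $[0,S]$. Then $G$ is bounded on $[0,S]$. We claim that
\begin{align}
N&:=\E[e^{-\vr S}B_S]+\E\int_{[0,S]}e^{-\vr t}\big(V'(X^*_t)-1\big)dD_t\le K_\Q(D)+O(s^{5/2}),\label{eq:gap1}\\
I&:=\|G\one_{[0,S)}\|_\Q=O(s).\label{eq:gap2}
\end{align}

Let $\ell=Y-X^*$. This process increases only when $X^*=\beta$, and $dG=d\ell-dD$. Since $v'(\beta)=1$ and $v''(\beta)=0$, we have, for $t>0$,
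\[
d\big(e^{-\vr t}v(X^*_t)\big)=e^{-\vr t}\big(v'(X^*_t)\,dW_t-d\ell_t\big),\qquad
d\big(e^{-\vr t}v'(X^*_t)\big)=e^{-\vr t}v''(X^*_t)\,dW_t.
\]
Combine these with \eqref{eq:ito}. The terms in $d\ell$ cancel, and
\[
d(e^{-\vr t}B_t)=e^{-\vr t}\Big(dK_t-\big(V'(X^*_t)-1\big)dD_t+\big[V'(X^*_t)+G_tV''(X^*_t)-V'(X_t)\big]dW_t\Big).
\]
Direct substitution gives $B_0=K_0-(V'(X_0^*)-1)D_0$, in which $K_0=V(x)-V(X_0)-D_0$. The coefficient of $dW$ is at most $C|G_t|$ in absolute value. Hence
\begin{equation}\label{eq:N}
N\le K_\Q(D)+CIs^{3/2}.
\end{equation}

Next, $k=v'-1$ satisfies $\calA k=\vr$ and $k(\beta)=k'(\beta)=0$, so
\[
d\big(e^{-\vr t}G_t^2k(X^*_t)\big)=e^{-\vr t}\big(\vr G_t^2\,dt+G_t^2v''(X^*_t)\,dW_t+k(X^*_t)\,d(G_t^2)\big).
\]
Because $k(X^*)\,d\ell=0$, we have $|k(X^*)\,d(G^2)|\le Ck(X^*)\,dD$. With \eqref{eq:B}, this gives $\vr I^2\le CN+CIs^{3/2}$. Together with \eqref{eq:N}, it proves \eqref{eq:gap2}, and then \eqref{eq:gap1}.

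\smallskip\emph{Step 2: The exposure of a firm that is close to ruin.}
Let $\Psi$ solve
\[
\calA\Psi=-(V')^2\ \text{ on }[0,\beta],\qquad \Psi(0)=0,\qquad \Psi'(\beta)=0.
\]
The derivative of $e^{2my}(\Psi'v'-\Psi v'')$ is $-2e^{2my}(v')^3$. Integrating over $[0,\beta]$ and using \eqref{eq:values}, we obtain
\begin{equation}\label{eq:Psi}
\Psi'(0)\,p/v'(0)=\Gamma.
\end{equation}
Let $S$ be a stopping time and $E\in\calF_S$. Suppose that $S\le\tau$ on $E$ and that $\E[e^{-\vr S}X_S^2;E]=O(s^2)$. We claim that
\begin{equation}\label{eq:survivor}
\E\Big[\int_S^\tau e^{-\vr t}V'(X_t)^2dt;\,E\Big]=\Psi'(0)\,\E[e^{-\vr S}X_S;E]+O(s^{3/2}).
\end{equation}

Extend $\Psi$ to a $\mathcal C^2$ function on $\R_+$ by setting $\Psi''(y)=\Psi''(\beta)\big(1-(y-\beta)/\sqrt s\big)^+$ for $y>\beta$. On $[0,\beta]$, we have $|\Psi'(y)|\le C(\beta-y)$. Using \eqref{eq:nondeg}, we find that, on all of $\R_+$,
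\[
|\Psi'|\le C\sqrt s+\frac C{\sqrt s}(V'-1),\qquad |\calA\Psi(y)+V'(y)^2|\le\frac C{\sqrt s}(y-\beta)^+.
\]
Moreover, $\Psi'$ and $\Psi''$ are bounded uniformly in $s$. By It\^o's formula and Lemma \ref{lem_basic}(b), the left side of \eqref{eq:survivor} differs from $\E[e^{-\vr S}\Psi(X_S);E]$ by at most
\[
C\sqrt s\;\E\Big[\int_{(S,\tau]}e^{-\vr t}dD_t;\,E\Big]+\frac C{\sqrt s}K_\Q(D)+O(s^{3/2}).
\]
By \eqref{eq:ito}, the expectation here is at most $\E[e^{-\vr S}V(X_S);E]+O(s^{3/2})=O(s)$. Since $\Psi(y)=\Psi'(0)y+O(y^2)$, the claim follows. The argument uses only that the cost is $O(s^2)$, so it also applies to $D^u$.

\smallskip\emph{Step 3: Reduction to the first ruin time.}
Let $R=\tau\wedge\tau^u\wedge\theta$, and let $d_t=|X_t-X^u_t|\le|G_t|+s$. Since $X^*\ge-s$ on $[0,\tau^u]$, Step 1 applies with $S=R$. On $\{R<\theta\}$, one of $X_R$ and $X^u_R$ is zero and the other equals $d_R$. In particular, $X_R\wedge X^*_R\le s$ there. By \eqref{eq:B} and \eqref{eq:gap1},
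\begin{equation}\label{eq:dR}
\E[e^{-\vr R}d_R^2;\,R<\theta]=O(s^2).
\end{equation}
Split the integral that defines $\|Z^D-Z^u\|_\Q^2$ at $R$. The part before $R$ is $O(s^2)$ by \eqref{eq:gap2}, because $V'$ is Lipschitz. The part after $R$ on $\{R=\theta\}$ is $O(s^{3/2})$ by \eqref{eq:theta}. On $\{R<\theta\}$, one exposure vanishes after $R$, and \eqref{eq:survivor} applies to the other. Thus,
\begin{equation}\label{eq:firstruin}
\|Z^D-Z^u\|_\Q^2=\Psi'(0)\,\E[e^{-\vr R}d_R;\,R<\theta]+O(s^{3/2}).
\end{equation}

\smallskip\emph{Step 4: Definition of the shift.}
Let $\delta=s^{1/4}$, and take $s$ so small that $\delta<\min\{x,\beta/4,1\}$. Define
\begin{gather*}
T=\inf\{t\ge0:X^*_t\le\delta\},\qquad \bar Y=\sup_{t\le T}Y_t,\qquad H=\{T<\infty,\ \bar Y\ge\beta\},\\
A=\{T<\tau\wedge\theta,\ |G_T|\le\delta\},\qquad \ep^D=G_T\one_A.
\end{gather*}
Under $\PP$, as $s\to0$, the time $T$ increases to $\tau^0$, and $\bar Y$ tends to $\sup_{t\le\tau^0}Y_t$. This limit is almost surely different from $\beta$. The martingale $e^{-\vr t}v(Y_t)$ shows that the discounted probability of reaching $[\beta,\infty)$ before $0$ is $p$. The martingale $e^{-\vr t}v'(X^*_t)$ shows that $\E^\PP e^{-\vr\tau^0}=1/v'(0)$ when $X^*$ starts from $\beta$. By the strong Markov property, dominated convergence, and Lemma \ref{lem_basic}(c), we obtain \eqref{eq:mass}, and also
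\begin{equation}\label{eq:near}
\E\big[e^{-\vr T};\,|\bar Y-\beta|\le\delta\big]=o(1).
\end{equation}

Apply \eqref{eq:gap1} with $S=T_1:=T\wedge\tau\wedge\theta$. On $A$, we have $B_T=\big(mv'(0)+O(\delta)\big)G_T^2$ by \eqref{eq:values}. Hence
\begin{equation}\label{eq:eps2}
mv'(0)\,\E\big[e^{-\vr T}(\ep^D)^2\big]\le K_\Q(D)+o(s^2).
\end{equation}
With \eqref{eq:mass} and $a=mp$, this proves \eqref{eq:cost}.

On $A^c\cap\{T_1<\theta\}$, we have $|G_{T_1}|\ge\delta$ and $X_{T_1}\wedge X^*_{T_1}\le\delta$. Thus $B_{T_1}\ge\delta^2/C$ there, by \eqref{eq:B}. From \eqref{eq:theta} and \eqref{eq:gap1}, we conclude that
\begin{equation}\label{eq:Ac}
\E[e^{-\vr T_1};A^c]=O(s^{3/2}).
\end{equation}

\smallskip\emph{Step 5: The gap hardly changes between $T$ and $R$.}
Note that $R\ge T_1$, and that $R>T$ on $A$. Let $T'$ be the first time after $T$ at which $X^*$ leaves $(-s,\beta/2)$, and let $A'=A\cap\{T'<\infty,\ X^*_{T'}=-s\}$. Apply It\^o's formula to the solution of $\calA h=0$ with $h(-s)=1$ and $h(\beta/2)=0$. Since $|h'|\le C$ on $[-s,\beta/2]$, we get
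\begin{equation}\label{eq:escape}
\E\big[e^{-\vr T}\one_A-e^{-\vr T'}\one_{A'}\big]=O(\delta).
\end{equation}

On $A'$, we have $R\le\tau^u\le T'$. On $[T,R]$, neither $X^*$ nor $X^u$ is reflected, and $X\le\beta/2+\delta$. Therefore $R<\theta$ and $|d_R-d_T|\le D_R-D_T$ on $A'$. It follows that
\begin{multline*}
\big|e^{-\vr R}d_R\one_{\{R<\theta\}}-e^{-\vr T}d_T\one_A\big|\\
\le e^{-\vr R}(D_R-D_T)\one_{A'}+\big(e^{-\vr T}\one_A-e^{-\vr R}\one_{A'}\big)d_T+e^{-\vr R}d_R\one_{\{R<\theta\}\setminus A'}.
\end{multline*}
The first term on the right has expectation $O(s^2)$ by \eqref{eq:gap1}, because these payments are made while $X^*\le\beta/2$. The second has expectation $O(s\sqrt\delta)$ by the Cauchy--Schwarz inequality, \eqref{eq:eps2}, and \eqref{eq:escape}. For the third, \eqref{eq:Ac} and \eqref{eq:escape} give $\E[e^{-\vr R};(A')^c]=O(\delta)$. By \eqref{eq:dR}, its expectation is also $O(s\sqrt\delta)$. Thus \eqref{eq:firstruin} becomes
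\begin{equation}\label{eq:atT}
\|Z^D-Z^u\|_\Q^2=\Psi'(0)\,\E[e^{-\vr T}d_T;A]+o(s).
\end{equation}

\smallskip\emph{Step 6: Conclusion.}
We compare $\E[e^{-\vr T}d_T;A]$ with $\E[e^{-\vr T}|\ep^D-u|;H]$ on four events.
\begin{itemize}\itemsep0em
\item On $A\cap\{\bar Y>\beta+\delta\}$, we have $X^u_T=X^*_T+u$, so the integrands agree.
\item On $A\cap\{|\bar Y-\beta|\le\delta\}$, both contributions are $o(s)$, by the Cauchy--Schwarz inequality, \eqref{eq:near}, and \eqref{eq:eps2}.
\item On $A\cap\{\bar Y<\beta-\delta\}$, the event $H$ fails and $d_T=D_T$. All these payments are made while $V'(X^*)-1\ge\delta^2/C$. By \eqref{eq:gap1}, the contribution is $O(s^2/\delta^2)=o(s)$.
\item On $A^c$, we have $\ep^D=0$, and the contribution is $o(s)$ by \eqref{eq:Ac}.
\end{itemize}
Now \eqref{eq:dist} follows from \eqref{eq:atT}, \eqref{eq:mass}, and \eqref{eq:Psi}. If $D=D^{u'}$, then $|\ep^D|\le s$, and $\ep^D=u'$ on $H\cap\{\bar Y>\beta+\delta\}$. So \eqref{eq:near} gives the last assertion.
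\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_3}]
Let $0<\kappa'\le\sqrt{2\eta}/\|\zeta\|_\PP=O(\eta^{1/3})$. The bounded kernel $\kappa'\zeta$ defines a measure $\Q$ with $L^\vr(\Q\|\PP)=\frac12(\kappa')^2\|\zeta\|_\Q^2$. By Lemma \ref{lem_basic}(c),
\[
\big|\|\zeta\|_\Q^2-\|\zeta\|_\PP^2\big|\le C\kappa'\|\zeta\|_\Q.
\]
Hence $\big|\|\zeta\|_\Q-\|\zeta\|_\PP\big|\le C_1\eta^{1/3}$ for a constant $C_1$ that does not depend on $\kappa'$. Since $\|\zeta\|_\PP\asymp\eta^{1/6}$, the choice $\kappa'=\sqrt{2\eta}/(\|\zeta\|_\PP+C_1\eta^{1/3})$ has the required properties.
\end{proof}

\section{Large ambiguity}\label{sec_4}

\subsection{The price with and without randomization}

For $z\ge x$, let $T_z=\inf\{t\ge0:Y_t\ge z\}$, and let $\tau_Y$ be the time of ruin when no dividends are paid. To \emph{liquidate at $z$} means to pay nothing before $T_z$, and to pay the whole surplus at $T_z$ if $T_z<\tau_Y$. Set
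\[
\bar z=\frac1x\Big(x^2+\frac{2m^2}{\vr^2}+\frac{\sigma^2(1+4\eta)}{\vr}\Big).
\]

\begin{theorem}\label{thm_large}
Fix $x,m,\sigma,\vr>0$.
\begin{enumerate}
\item[$(1)$] For every $\eta\ge0$, we have $\Pi(\eta)\le2+\log(\bar z/x)$. This ratio is guaranteed by liquidating at a random level whose law is proportional to $2\delta_x(dz)+\one_{(x,\bar z)}(z)\,dz/z$, in which $\delta_x$ is the unit mass at $x$.
\item[$(2)$] As $\eta\to\infty$, we have $\Pi(\eta)\ge\log\eta-10\log\log\eta-O(1)$. In particular, $\Pi(\eta)\sim\log\eta$.
\item[$(3)$] As $\eta\to\infty$,
\[
\Pi^\pure(\eta)\sim\frac\sigma x\sqrt{\frac{2\eta}\vr},
\]
and this is attained asymptotically by paying $x$ at time $0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both prices are finite and non-decreasing in $\eta$. Hence Theorems \ref{thm_small} and \ref{thm_large} give
\[
\Pi(\eta)-1\asymp\log(1+\eta^{2/3}),\qquad \Pi^\pure(\eta)-1\asymp\eta^{2/3}\wedge\eta^{1/2}
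\]
on all of $(0,\infty)$, with constants that depend on $(x,m,\sigma,\vr)$. We do not determine the exact price at a fixed $\eta>0$.
\end{remark}

The lower bounds use models in which the surplus follows a prescribed curve. Fix $t_0,r>0$. Let $W^\circ$ be a Brownian motion on $[0,t_0]$, conditioned on $\sup_{t\le t_0}|W^\circ_t|\le r$. Given a continuous curve $\gamma$ with $\gamma(0)=x$, let $\PP_\gamma$ be the law under which $Y=\gamma+W^\circ$ on $[0,t_0]$ and $Y$ evolves as under $\PP$ afterward.

\begin{lemma}\label{lem_tube}
Suppose $\gamma$ consists of $n$ linear pieces with slopes at most $g\ge m$ in absolute value. Then $\PP_\gamma\ll\PP$ and
\[
\log\frac{d\PP_\gamma}{d\PP}\le\frac{2t_0}{r^2}+2g^2t_0+4ngr.
\]
If two such curves agree on $[0,t]$, then the corresponding measures agree on $\calF_t$.
\end{lemma}

\begin{proof}
The martingale $e^{\pi^2t/(8r^2)}\cos(\pi W_t/(2r))$ shows that the conditioning event has probability $q\ge e^{-2t_0/r^2}$. Let $h(t)=\gamma(t)-x-mt$. By the Cameron--Martin formula,
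\[
\frac{d\PP_\gamma}{d\PP}=\frac1q\,\one_{\{\sup_{t\le t_0}|W_t-h(t)|\le r\}}\exp\Big(\int_0^{t_0}h'\,d(W-h)+\frac12\int_0^{t_0}(h')^2dt\Big).
\]
Here $|h'|\le2g$, and each piece contributes at most $4gr$ to the first integral. The last assertion holds because the same $W^\circ$ is used for both curves.
\end{proof}

\subsection{Proof of Theorem \ref{thm_large}}

\begin{proof}[Proof of part $(1)$]
Let $\Q\in\calQ_\eta$, and put $\alpha(z)=\E^\Q[e^{-\vr T_z};T_z<\tau_Y]$. Liquidation at $z$ has payoff $z\alpha(z)$. Every strategy satisfies $D_t\le\sup_{r\le t\wedge\tau_Y}Y_r$, so integration by parts gives
\begin{equation}\label{eq:levels}
\calV(\Q)\le x+\int_x^\infty\alpha(z)\,dz.
\end{equation}
Apply It\^o's formula to $e^{-\vr t}Y_t^2$ up to $T_z\wedge\tau_Y$. Since $2y(m+\xi)-\vr y^2\le2(m^2+\xi^2)/\vr$, we get $z^2\alpha(z)\le x\bar z$. Hence $\int_{\bar z}^\infty\alpha(z)\,dz\le x$, and
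\[
\calV(\Q)\le2x+\int_x^{\bar z}z\alpha(z)\,\frac{dz}z.
\]
The right side is $2+\log(\bar z/x)$ times the payoff of the stated strategy.
\end{proof}

\begin{proof}[Proof of part $(2)$]
The surplus will rise to higher and higher peaks and fall almost to zero between them. An insurer who pays a noticeable amount at one peak is ruined before the next. Let $\eta$ be large, and put
\[
\lambda=\log\eta,\quad n=\lfloor\lambda^2-10\lambda\log\lambda\rfloor,\quad z_k=\lambda^2e^{k/\lambda},\quad t_0=1/\lambda,\quad r=(x\wedge1)/2.
\]
Divide $[0,t_0]$ into $2n+1$ equal intervals, and call intervals $2j-1$ and $2j$ together \emph{stage $j$}. For $1\le k\le n$, define a curve $\gamma_k$ that starts at $x$ and is linear on each interval. In each stage $j\le k$, it rises to $z_j$ and then falls to $2r$. On the next interval it falls to $-2r$, and it is constant afterward. Set
\[
\Q_k=(1-e^{-k/\lambda})\PP+e^{-k/\lambda}\PP_{\gamma_k}.
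\]
The slopes of $\gamma_k$ are at most $2\lambda^3z_k$ in absolute value, and $z_k\le\eta\lambda^{-8}$. By Lemma \ref{lem_tube} and convexity,
\[
L^\vr(\Q_k\|\PP)\le Ce^{-k/\lambda}\lambda^5z_k^2=C\lambda^7z_k\le\eta.
\]
Thus $\Q_k\in\calQ_\eta$. Under $\PP_{\gamma_k}$, we have $Y\ge r$ through stage $k$. Paying everything at the time of the $k$th peak shows that
\begin{equation}\label{eq:informed}
\calV(\Q_k)\ge e^{-k/\lambda}e^{-\vr/\lambda}(z_k-r)=\lambda^2-O(\lambda).
\end{equation}

Fix a randomized strategy $D$. Let $j^*$ be the first stage at whose end the cumulative dividends exceed $3r$, with $j^*=\infty$ if there is none. By Lemma \ref{lem_tube}, the probability $\pi_j$ of $\{j^*=j\}$ is the same under all $\PP_{\gamma_k}$ with $k\ge j$. In particular, $\sum_{j\le n}\pi_j\le1$.

Under $\PP_{\gamma_k}$, ruin occurs by time $t_0$. If $j^*\le k$, it occurs by the end of stage $j^*$, when $Y\le3r$, and so $D_\tau=Y_\tau\le z_{j^*}+r$. If $j^*>k$, then $D_\tau\le3r$. Therefore,
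\[
J(D,\Q_k)\le V(x)+3r+\lambda^2\sum_{j\le k}\pi_je^{-(k-j)/\lambda}.
\]
Since $\sum_{i\ge0}e^{-i/\lambda}\le\lambda+1$, we obtain $\sum_{k\le n}J(D,\Q_k)\le\lambda^3+O(\lambda^2)$. By \eqref{eq:informed}, for some $k$,
\[
\frac{\calV(\Q_k)}{J(D,\Q_k)}\ge\frac n\lambda\big(1-O(1/\lambda)\big)=\lambda-10\log\lambda-O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part $(3)$]
It\^o's formula for $e^{-\vr t}X_t$ gives $\calV(\Q)\le x+m/\vr+\sqrt{2\eta/\vr}$ on $\calQ_\eta$. Immediate payment yields $x$, which proves the upper bound.

For the lower bound, fix a pure strategy $D$, and take $r=t_0=\eta^{-2/3}$. Let $\gamma^-$ and $\gamma^+$ both fall linearly from $x$ to $2r$ on $[0,t_0/2]$. On $[t_0/2,t_0]$, let $\gamma^-$ move linearly to $-2r$, and let $\gamma^+$ return linearly to $x$. By Lemma \ref{lem_tube}, both log-densities are at most $C\eta^{2/3}$, and the event $E=\{D_{t_0/2}>3r\}$ has the same probability $q$ under both measures. On $E$, the insurer is ruined by time $t_0/2$, having paid at most $x+r$.

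\smallskip\emph{Case 1: $q\le\eta^{-2/3}$.} Let $\Q=(1-1/\eta)\PP_{\gamma^-}+\PP/\eta$, which lies in $\calQ_\eta$ for large $\eta$. Then $\calV(\Q)\ge x$, whereas
\[
J(D,\Q)\le3r+q(x+r)+V(x)/\eta\le C\eta^{-2/3}.
\]
The ratio is at least $\eta^{2/3}/C$, which is more than we need.

\smallskip\emph{Case 2: $q>\eta^{-2/3}$.} Let $\Q'$ agree with $\PP_{\gamma^+}(\,\cdot\mid E)$ on $\calF_{t_0}$ and have a constant kernel $\xi_0>0$ afterward. Then
\[
L^\vr(\Q'\|\PP)\le C\eta^{2/3}+\log(1/q)+\xi_0^2/(2\vr).
\]
So we can choose $\xi_0\sim\sqrt{2\vr\eta}$, independently of $D$, such that $\Q=(1-1/\eta)\Q'+\PP/\eta$ lies in $\calQ_\eta$. We have $J(D,\Q)\le x+r+V(x)/\eta$.

An informed insurer can wait until $t_0$, when $Y_{t_0}\ge x-r$ under $\Q'$, and then pay at the rate $m+\xi_0-\sqrt{\xi_0}$. Its surplus then has drift $\sqrt{\xi_0}$, so its $\Q'$-probability of ruin is at most $e^{-2\sqrt{\xi_0}(x-r)}$. Hence
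\[
\calV(\Q)\ge(1-o(1))\,\xi_0/\vr=(1-o(1))\sqrt{2\eta/\vr}.\qedhere
\]
\end{proof}

\section{Unknown claims in the Cram\'er--Lundberg model}\label{sec_5}

In this section, $Y_t$ equals $x+ct$ minus a compound Poisson process with positive jumps. The insurer knows $x,c,\vr>0$, but knows nothing about the claim rate or the claim distribution. Strategies are non-anticipating functionals of $Y$, possibly randomized. As is usual in this model, ruin occurs when the surplus becomes negative. Payments cannot exceed the current surplus, and they stop at ruin. Let $\Pi^{\rm CL}$ be the price of uncertainty when $\Q$ ranges over all these compound Poisson models.

\begin{theorem}\label{thm_CL}
There is a universal constant $C$ such that, for all $x,c,\vr>0$,
\[
\frac1C\Big(1+\log\Big(1+\frac c{\vr x}\Big)\Big)\le\Pi^{\rm CL}\le2+\log\Big(1+\frac c{\vr x}\Big).
\]
\end{theorem}

\begin{remark}
The strategy behind the upper bound makes no attempt to estimate the model, so learning improves the guarantee by at most a constant factor. The lower bound uses models with rare, very large claims, on which we do not impose the net profit condition.
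\end{remark}

\begin{proof}
\emph{Step 1: The upper bound.}
Since $Y$ has no upward jumps, \eqref{eq:levels} still holds, and liquidation at $z$ has payoff $z\alpha(z)$. Let $z^*=x+c/\vr$. For $z\ge z^*$, we have $T_z\ge T_{z^*}+(z-z^*)/c$, so $\int_{z^*}^\infty\alpha(z)\,dz\le z^*\alpha(z^*)$. It suffices to liquidate at a level whose law is proportional to
\[
\delta_x(dz)+\one_{(x,z^*)}(z)\,dz/z+\delta_{z^*}(dz).
\]

\smallskip\emph{Step 2: A base model.}
By changing the units of money and time, we may assume that $x=c=1$; this replaces $\vr$ by $\vr x/c$. Let $n=\lfloor\log_8(1/\vr)\rfloor$. Since $\Pi^{\rm CL}\ge1$, it is enough to prove that $\Pi^{\rm CL}\ge n/C$ when $n\ge1$.

For $j\ge1$, take independent streams of claims, in which stream $j$ has rate $8^{-j}$ and exponential claims with mean $4^j$. For $0\le k\le\infty$, let $\PP_k$ be the model that contains the streams $j\le k$. Let $\E_k$ be its expectation and $\nu_k$ its L\'evy measure. Its mean drift is $2^{-k}$. Its scale function is
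\[
F_k(y)=\sum_{i\ge0}\mu_k^{*i}([0,y]),\qquad \mu_k(dy)=\nu_k((y,\infty))\,dy,
\]
with $F_k=0$ on $(-\infty,0)$. We use three standard facts; see \cite[Chapters 1 and 8]{Kyp}.
\begin{itemize}\itemsep0em
\item $F_k$ is $\mathcal C^1$ on $[0,\infty)$, where it is annihilated by the generator of $Y$.
\item For $k<\infty$, the probability of survival from $y$ is $2^{-k}F_k(y)$.
\item $\E_k[e^{-qT_z};T_z<\tau_Y]=F_k^{(q)}(1)/F_k^{(q)}(z)$, in which $F_k^{(q)}=\sum_{i\ge0}q^iF_k^{*(i+1)}$.
\end{itemize}

For $k<\infty$, let $\phi_k=4^{-k-1}$. Then $\E_ke^{-\phi_k(Y_t-1)}=e^{-\psi_kt}$, in which
\[
\frac{\psi_k}{\phi_k}=1-\sum_{j\le k}\frac{2^{-j}}{1-\phi_k4^j}\ge2^{-k}-\frac43\phi_k\sum_{j\le k}2^j>0.
\]
Thus $e^{-\phi_kY}$ is a $\PP_k$-supermartingale, and the probability of ruin from $y$ is at most $e^{-\phi_ky}$. That is,
\begin{equation}\label{eq:Fk}
2^k(1-e^{-\phi_ky})\le F_k(y)\le2^k.
\end{equation}

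Expand the series for $F_\infty$ using $\mu_\infty=\mu_{k-1}+(\mu_\infty-\mu_{k-1})$, and keep only the terms with exactly one factor $\mu_\infty-\mu_{k-1}$. This factor has density at least $8^{-k}e^{-y/4^k}$. Hence, for every $k\ge1$,
\[
F_\infty'(y)\ge8^{-k}e^{-y/4^k}F_{k-1}(y/2)^2.
\]
If $y\le4$, take $k=1$ and use $F_0=1$. Otherwise, choose $k$ with $4^{k-1}<y\le4^k$ and use \eqref{eq:Fk}. In both cases, $F_\infty'(y)\ge(1+y)^{-1/2}/C$.

For any pure strategy, $F_\infty(X_{t\wedge\tau})+\int_{[0,t]}F_\infty'(X)\circ dD$ is a non-negative $\PP_\infty$-local martingale. It starts from $F_\infty(1)\le7/6$. Therefore, every strategy satisfies
\begin{equation}\label{eq:budget}
\E_\infty\int(1+X)^{-1/2}\circ dD\le C.
\end{equation}

\smallskip\emph{Step 3: Models that reward payments at different levels.}
Let $1\le k\le n$. The martingale $e^{-\phi_k(Y_t-1)+\psi_kt}$ changes $\PP_k$ into the compound Poisson model with premium rate $1$ and L\'evy measure $e^{\phi_ky}\nu_k(dy)$. Obtain $\Q_k$ from that model by adding independent claims of size $N$ at the rate $8^{-k}+\psi_k-\vr\ge0$. Here $N>1$ is so large that $e^{-\vr(N-1)}(N+1/\vr)\le1$.

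Under $\Q_k$, the expected discounted dividends paid before the first added claim are
\begin{equation}\label{eq:tilt}
\E_k\int e^{-\phi_k(Y_t-1)-8^{-k}t}\,dD_t.
\end{equation}
Since $Y_t\le1+t$, an added claim before time $N-1$ causes ruin, and the payments from time $N-1$ on are worth at most $1$. So $J(D,\Q_k)$ lies between \eqref{eq:tilt} and \eqref{eq:tilt} plus $1$.

Take $q=8^{-k}$ and $z=4^k$. By \eqref{eq:Fk}, $F_k^{(q)}(z)\le2^k\exp(qz2^k)=2^ke$, while $F_k^{(q)}(1)\ge1$. Liquidation at $z$ therefore gives
\begin{equation}\label{eq:Vk}
\calV(\Q_k)\ge4^ke^{-1/4}\,2^{-k}e^{-1}\ge2^{k-2}.
\end{equation}

\smallskip\emph{Step 4: Comparison.}
Under $\PP_\infty$, the first claim from the streams $j>k$ arrives at an exponential time with rate $8^{-k}/7$, independently of the streams $j\le k$. Until then, the surplus evolves as under $\PP_k$. Moreover, a payment at time $t$ is made from surplus levels that do not exceed $Y_t$. Hence \eqref{eq:tilt} yields
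\[
J(D,\Q_k)\le1+e^{\phi_k}\,\E_\infty\int e^{-\phi_kX}\circ dD.
\]
Splitting the sum where $4^k$ passes $1+y$ shows that $\sum_{k\ge1}2^{-k}e^{-\phi_ky}\le C(1+y)^{-1/2}$. By \eqref{eq:budget} and \eqref{eq:Vk}, every randomized strategy satisfies
\[
\sum_{k=1}^n\frac{J(D,\Q_k)}{\calV(\Q_k)}\le C.
\]
Thus $\calV(\Q_k)/J(D,\Q_k)\ge n/C$ for some $k$.
\end{proof}

\end{document}
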